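# Optimal simulation for the directed polymer law on the path space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of drawing, within a fixed total variation error, a directed polymer of length $P$ in a given bounded random environment on $\mathbb Z^d$. In the whole weak disorder phase this cost is $P^{1+\alpha+o(1)}$, where $\alpha=\max(2/d,\,1/(p^*-1))$ and $p^*$ is the critical moment exponent of the partition function. A branching algorithm attains this cost and no algorithm does better. Perfect simulation has a cost of order $P^{d+1}$, in every dimension and at every temperature.

## 1 Introduction

Let $(X_k)_{k\ge0}$ be the simple random walk on $\mathbb Z^d$ started at $0$, and let $M^n$ be the law of $X_n$. The environment $(\xi_{k,x})_{k\ge1,x\in\mathbb Z^d}$ is i.i.d., bounded and not constant, with law $\mathbb P$. We fix $\beta>0$ and take the potentials $G_k(x)=e^{-\beta\xi_{k,x}}/\mathbb E(e^{-\beta\xi_{1,0}})$. They have mean $1$, variance $\sigma^2>0$ and values in some interval $[1/A,A]$. We set
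$$W_{k,n}(x)=\mathbb E_X\Big(\prod_{i=k+1}^nG_i(X_i)\,\Big|\,X_k=x\Big),\qquad W_n=W_{0,n}(0),$$
where $\mathbb E_X$ integrates over the walk only. The law to be simulated is the quenched Feynman–Kac law
$$\pi_P(\gamma)=\frac{(2d)^{-P}}{W_P}\prod_{k=1}^PG_k(\gamma_k)$$
on nearest-neighbour paths $\gamma=(\gamma_0=0,\gamma_1,\dots,\gamma_P)$.

**Definition 1.1.** A *sampler* is a randomised algorithm which knows $P$, $d$, $\beta$ and $\mathbb P$. It reads the environment at sites $(k,x)$ chosen adaptively, stops almost surely and returns a path. Its *cost* is the mean number of sites read, the mean being taken over the environment too. Its *error* is $\mathbb E\|\nu-\pi_P\|$, where $\nu$ is the law of the output given $\xi$ and $\|\cdot\|\in[0,1]$ is the total variation distance. It is *perfect* if its error is $0$.

**Hypothesis 1** (weak disorder). We have $d\ge3$, and the martingale $(W_n)$ has an almost surely positive limit.

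Let $p^*=\sup\{p:\sup_n\mathbb E(W_n^p)<\infty\}$. Under Hypothesis 1, Junk and Lacoin ([JL24b], Theorem 2.1, Corollaries 2.8 and 2.11), following [Jun25], proved that
$$1+\tfrac2d\le p^*<\infty,\qquad\lim_n\tfrac1n\log\mathbb E(W_n^p)>0\quad\text{for all }p>p^*.\tag{1.1}$$

**Theorem 1.2.** *Suppose Hypothesis 1 holds. Let $\delta>0$ and*
$$\alpha=\max\Big(\frac2d,\ \frac1{p^*-1}\Big).$$

*(i) There are samplers making $O(P^{1+\alpha+\delta})$ operations whose error tends to $0$ as $P\to\infty$.*

*(ii) The error of any sequence of samplers of cost at most $P^{1+\alpha-\delta}$ tends to $1$.*

**Theorem 1.3.** *For all $d\ge1$ and $\beta>0$ there is $c>0$ such that, for $P$ large, every perfect sampler has cost at least $cP^{d+1}$.*

The question comes from [ACDR12], where Feynman–Kac laws are drawn with a branching system and a backward coupling. The polymer is the main example there, a cost $P^2$ is reported for $d=1$, and complexity bounds are left for later. Perfect samplers of cost $O(P^2)$ ([LDL14]) and $O(P^3)$ ([DDR20]) have since been found under uniform stability assumptions. These do not cover the polymer, for which $W_{k,n}(x)$ is unbounded. For polymers on trees, see [HM22].

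On $\mathbb Z^d$, the reference method is the transfer matrix, which computes all the $W_{k,P}(x)$ by backward recursion. It is perfect and makes $O(P^{d+1})$ operations, so Theorem 1.3 is sharp. In weak disorder it can be restricted to a diffusive window, which gives a cost $P^{1+d/2+o(1)}$ and a vanishing error. Theorem 1.2 says that this exponent can be improved if and only if $p^*>1+2/d$. For a Bernoulli environment, this means strictly above the critical temperature (Section 5). We know of no earlier superlinear lower bound for this problem.

Below, $c$ and $C$ are positive constants which do not depend on $P$ or $n$.

## 2 Branching processes and their densities

### 2.1 The branching system

We fix the environment and a horizon $n$, and write $E$ for the expectation given $\xi$. We start with one particle at $(0,0)$. A particle at $(k-1,x)$ has a Poisson number of children at $(k,y)$, with mean $G_k(y)/(2d)$, for each neighbour $y$ of $x$. All these numbers are independent. Generation $k$ has mean size $W_k$. Let $N$ be the size of generation $n$, and let $N(\gamma)$ be the number of its particles with ancestral path $\gamma$. Then $E(N(\gamma))=W_n\pi_n(\gamma)$.

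> **Algorithm 1** (horizon $n$, threshold $B$).
>
> Repeat: draw the branching system, and $V$ uniform on $[0,1]$.
>
> Until $V\le N/B$.
>
> Return the ancestral path of a uniform particle of generation $n$.

Acceptance in proportion to the final population is the idea of [ACDR12], in the spirit of [ADH10]. We have replaced their random bound on the population by a constant. For related uses of branching and rejection, see [AV94, GCR+26].

### 2.2 Law of the output

We set
$$\varepsilon=\frac{E((N-B)_+)}{W_n}\in[0,1),\qquad w=\frac B{W_n}\sum_{k=0}^nW_k,\qquad S_n(\gamma)=\sum_{k=0}^{n-1}W_{k,n}(\gamma_k).$$

**Lemma 2.1.** *The law of the output of Algorithm 1 is at distance at most $\varepsilon$ from $\pi_n$. The mean number of particles created is $w/(1-\varepsilon)$.*

*Proof.* A trial is accepted with probability $E(\min(N,B))/B=(1-\varepsilon)W_n/B$. It is accepted with output $\gamma$ with probability $E(N(\gamma)/\max(N,B))\le W_n\pi_n(\gamma)/B$. So the output law $\nu$ satisfies $(1-\varepsilon)\nu\le\pi_n$. The second claim is Wald's identity. ∎

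**Lemma 2.2.** *If $b\ge1$, $m\in\mathbb N^*$ and $B\ge4mb$, then $\varepsilon\le\pi_n(S_n>b)+2^{-m}$.*

*Proof.* Let $N'=\sum_{\gamma:S_n(\gamma)\le b}N(\gamma)$. We have $E(N-N')=W_n\pi_n(S_n>b)$, so it is enough to prove that $E(N'\mathbb 1_{N'>B})\le2^{-m}W_n$.

Let $f_j=E(N'(N'-1)\cdots(N'-j+1))$. An ordered $j$-tuple of distinct particles of generation $n$ spans a genealogical tree, with $j$ labelled leaves and a site attached to each vertex. The $i$-th factorial moment of a Poisson variable is the $i$-th power of its mean. Hence the mean number of tuples spanning a given tree is the product of the $G_k(y)/(2d)$ over its vertices $(k,y)$ other than the root. We call this the weight of the tree. Then $f_j$ is the total weight of the trees whose $j$ ancestral paths satisfy $S_n\le b$.

Such a tree with $j+1$ leaves is obtained from one with $j$ leaves by attaching a path at a vertex $(k,x)$ with $k<n$. The paths which can be attached there have total weight at most $W_{k,n}(x)$. The vertices are covered by $j$ paths satisfying $S_n\le b$, so $f_{j+1}\le jbf_j$. As $f_1\le W_n$, we get $f_{m+1}\le(mb)^mW_n$. Since $B-m\ge B/2$,
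$$E(N'\mathbb 1_{N'>B})\le(2/B)^mf_{m+1}\le2^{-m}W_n.\qquad∎$$

### 2.3 The size-biased law

As in [Bir04], we introduce the probability
$$Q(d\xi,\gamma)=\mathbb P(d\xi)\,(2d)^{-P}\prod_{k=1}^PG_k(\gamma_k).$$
Under $Q$, the environment has density $W_P$ and the conditional law of $\gamma$ is $\pi_P$. Conditioning the other way, $\gamma$ is a simple random walk and, given $\gamma$, the potentials are independent. Those off the path keep their law. Those on the path are size-biased and have mean $1+\sigma^2$.

It follows that the *slices* $(\gamma_k-\gamma_{k-1},\,G_k(\gamma_{k-1}+\cdot))$ are i.i.d. under $Q$, with a law which does not depend on $P$. The variable $W_{k,n}(\gamma_k)$ is a function of the slices $k+1,\dots,n$, and
$$\mathbb E_Q\big(f(W_{k,n}(\gamma_k))\big)=\mathbb E\big(W_{n-k}f(W_{n-k})\big).\tag{2.1}$$
The same shift identity holds for any function of the environment between times $k+1$ and $n$, seen from $(k,\gamma_k)$.

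**Lemma 2.3.** *Under Hypothesis 1, if $F_P(\xi,\gamma)\in[0,1]$ and $\mathbb E_Q(F_P)\to0$, then $\mathbb E(\pi_P(F_P))\to0$.*

*Proof.* For $t>0$ we have $\mathbb E(\pi_P(F_P))\le\mathbb P(W_P<t)+\mathbb E_Q(F_P)/t$. Let $P\to\infty$ and then $t\to0$. ∎

## 3 Simulation algorithm

We suppose in this section that Hypothesis 1 holds. We fix $\delta>0$ and set
$$L=\lceil P^{\alpha+\delta}\rceil,\qquad b=P^{\alpha+2\delta},\qquad B=P^{\alpha+3\delta}.$$
Let $J\ge0$ be the smallest integer such that $P-JL\le2L$. Let $n_j=2L$ for $j<J$, and $n_J=P-JL$. The path is built by blocks, looking one block ahead (compare [DBS06]).

> **Algorithm 2.**
>
> For $j=0,\dots,J$: run Algorithm 1 from $(jL,\gamma_{jL})$, with horizon $n_j$ and threshold $B$. Append to $\gamma$ the first $L$ steps of the result if $j<J$, and all of it if $j=J$.
>
> If the total number of particles ever exceeds $BP^{1+\delta}$, stop and return a fixed path. Otherwise return $\gamma$.

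We count a Poisson or uniform draw as one operation. Algorithm 2 then makes $O(P^{1+\alpha+4\delta})$ operations. As $\delta$ is arbitrary, Theorem 1.2 (i) follows if its error tends to $0$.

### 3.1 Moment estimates

Let $Z_n(x)=\mathbb E_X(\prod_{k\le n}G_k(X_k)\mathbb 1_{X_n=x})$. The next lemma is only needed when $p^*>2$. Its first bound is of local limit type (see [Sin95, Jun23, JL26]), and its last bound uses the concentration method of [CH02]. We give a proof because we need exponents larger than $2$.

**Lemma 3.1.** *Let $2<p<p^*$. Then:*

*(a) $\sum_x\|Z_n(x)\|_p^2\le Cn^{-d/2}$ for $n\ge1$;*

*(b) $\|W_{n'}-W_n\|_p\le C(n+1)^{-(d-2)/4}$ for $n'\ge n\ge0$;*

*(c) $\sup_n\mathbb E(W_n^{-q})<\infty$ for all $q>0$.*

*Proof.* (a) We use the classical bound $M^n(x)\le Cn^{-d/2}e^{-c|x|^2/n}$. Let us first show that, for every $p\in(2,p^*)$,
$$\sup_x\|Z_n(x)\|_p\le Cn^{-d/2}.\tag{3.1}$$
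Fix an even integer $H$. We may suppose $n\ge H$. Let $\ell=\lfloor n/H\rfloor$. Let $\mathsf E_i$ be the operator which integrates out the environment at times in $((i-1)\ell,i\ell]$, and let $\mathsf D_i=\mathrm{Id}-\mathsf E_i$. With $Z=Z_n(x)$, we have
$$Z=\mathsf D_1\cdots\mathsf D_HZ+\sum_{i=1}^H\mathsf D_1\cdots\mathsf D_{i-1}\mathsf E_iZ.\tag{3.2}$$
In $\mathsf E_iZ$, the $i$-th time interval is crossed with the kernel $M^\ell\le C\ell^{-d/2}$. So $\mathsf E_iZ\le C\ell^{-d/2}W_{(i-1)\ell}W'$, where $W'$ is the total weight of the paths from any site at time $i\ell$ to $(n,x)$. The two random factors are independent, and $\|W'\|_p\le A\sup_k\|W_k\|_p$ by time reversal. Each $\mathsf D_i$ has norm at most $2$ on $L^p$. Hence the sum in (3.2) has norm at most $Cn^{-d/2}$, with $C$ depending on $H$.

For the first term, write $Z=\sum_{I\subset\{1,\dots,n\}}Z^I$ with
$$Z^I=\mathbb E_X\Big(\prod_{k\in I}(G_k(X_k)-1)\,\mathbb 1_{X_n=x}\Big).$$
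These terms are orthogonal, and $\mathsf D_1\cdots\mathsf D_HZ$ is the sum over the sets $I$ meeting all $H$ intervals. Let $u_k=\sigma^2\sum_yM^k(y)^2\le Ck^{-d/2}$. Give $I=\{k_1<\dots<k_j\}$ the weight $\prod_iu_{k_i-k_{i-1}}$, with $k_0=0$. This weight bounds $\mathbb E((Z^I)^2)$. The same expansion for $W_n$ gives $\lim_n\mathbb E(W_n^2)=\sum_{j\ge0}\kappa^j$, where $\kappa=\sum_{k\ge1}u_k$. So $\kappa<1$.

Let $v_t$ be the total weight of the sets with maximum $t$. By subadditivity of $t^{1/4}$, and since $d\ge3$,
$$\sum_tt^{1/4}v_t\le\sum_{j\ge1}j\kappa^{j-1}\sum_kk^{1/4}u_k<\infty.$$
Cut a set meeting all the intervals at its first points in the intervals number $2,4,\dots,H$. This gives $H/2$ pieces of length larger than $\ell$, and a remainder. Thus
$$\|\mathsf D_1\cdots\mathsf D_HZ\|_2^2\le\frac1{1-\kappa}\Big(\sum_{t>\ell}v_t\Big)^{H/2}\le C\ell^{-H/8}.$$
For $p'\in(p,p^*)$, the $L^{p'}$ norm of this variable is at most $2^H\|W_n\|_{p'}\le C$. By interpolation, its $L^p$ norm is at most $C\ell^{-\theta H/16}$, where $\theta>0$ depends only on $p$ and $p'$. Taking $H$ large, we get (3.1).

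We now interpolate between $\|Z_n(x)\|_1=M^n(x)$ and (3.1) for $p'$. This gives $\|Z_n(x)\|_p\le Cn^{-d/2}e^{-c|x|^2/n}$, and (a) follows.

(b) We have $W_{n'}-W_n=\sum_{n<k\le n'}\sum_xZ_k(x)(1-1/G_k(x))$. In lexicographic order, the terms are martingale differences, bounded by $AZ_k(x)$. The inequalities of Burkholder and Minkowski give $\|W_{n'}-W_n\|_p^2\le C\sum_{k>n}\sum_x\|Z_k(x)\|_p^2$, and we apply (a).

(c) The function $f=\log W_n$ is convex in the vector $y=(\log G_k(x))_{k,x}$. Its partial derivatives are $Z_k(x)W_{k,n}(x)/W_n$. By independence and (a), $\mathbb E(W_n^2|\nabla f|^2)\le C$. By the Paley–Zygmund inequality, $\mathbb P(W_n\ge1/2)\ge c$. So, for some constant $C_0$, the event $F=\{W_n\ge1/2,\ |\nabla f|\le C_0\}$ has probability at least $c/2$.

By convexity of $f$, the convex set $K=\{f\le-\log2-t\}$ is at distance at least $t/C_0$ from $F$. Talagrand's inequality [Tal95] states that $\mathbb P(y\in K)\,\mathbb P(\mathrm{dist}(y,K)\ge s)\le e^{-s^2/(16a^2)}$ when $K$ is convex and $y$ has independent coordinates in $[-a,a]$. Hence $\mathbb P(W_n\le e^{-t}/2)\le Ce^{-ct^2}$. ∎

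### 3.2 Control of the population

**Lemma 3.2.** *There is $\rho>0$ such that, for $P$ large and $1\le n\le\min(2L,P)$,*
$$Q(S_n>b)\le nP^{-1-\rho}.$$

*Proof.* Suppose first that $p^*\le2$, so that $1/\alpha=p^*-1\le1$. Take $r<p^*-1$ with $r(\alpha+2\delta)>1$. By subadditivity and (2.1), $\mathbb E_Q(S_n^r)\le n\sup_k\mathbb E(W_k^{1+r})\le Cn$. We conclude with Markov's inequality.

Suppose now that $p^*>2$, so that $1/\alpha=\min(d/2,p^*-1)>1$. Take $r\in(1,1/\alpha)$ with $r(\alpha+\delta)>1$, and let $p=1+r$. We have
$$p(d-2)/4\ge r-1,\tag{3.3}$$
because both sides are affine in $r$ and the inequality holds at $r=1$ and at $r=d/2$. Fix $H\in\mathbb N^*$ with $(r-1)/H<r(\alpha+\delta)-1$. Let $\tau=\lceil P^{1/H}\rceil$, $t_0=0$ and $t_i=\tau^i$ for $1\le i\le H$. For $0\le k<n$ we set
$$h_k^i=W_{k,\min(k+t_i,n)}(\gamma_k),\qquad\zeta_k^i=h_k^i\,\mathbb 1_{h_k^i>2h_k^{i-1}}.$$
We have $h_k^0=1$, $h_k^H=W_{k,n}(\gamma_k)$ and $h_k^i\le2h_k^{i-1}+\zeta_k^i$. Hence
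$$S_n\le2^H\Big(n+\sum_{i=1}^H\sum_{k<n}\zeta_k^i\Big).\tag{3.4}$$
If $k+t_{i-1}\ge n$, then $\zeta_k^i=0$. Otherwise, let $t=t_{i-1}$ and $t'=\min(t_i,n-k)$. The shift identity, Lemma 3.1 (b) and (3.3) give
$$\mathbb E_Q((\zeta_k^i)^r)=\mathbb E(W_{t'}^p\mathbb 1_{W_{t'}>2W_t})\le2^p\|W_{t'}-W_t\|_p^p\le C\tau^{-(i-1)(r-1)}.$$

Fix $i$. Split the indices $k$ into consecutive groups of size $t_i$, the last one possibly shorter. Let $U_1,U_2,\dots$ be the sums of the $\zeta_k^i$ over these groups. By Hölder's inequality and (2.1),
$$\sum_g\mathbb E_Q(U_g^r)\le t_i^{r-1}\sum_k\mathbb E_Q((\zeta_k^i)^r)\le Cn\tau^{r-1},\qquad\sum_g\mathbb E_Q(U_g)\le n\sup_k\mathbb E(W_k^2)\le CL.$$
The $U_g$ with $g$ even depend on disjoint sets of slices, so they are independent. As $e^x\le1+2x$ on $[0,1]$, we get $\mathbb E_Q(\exp\sum_{g\text{ even}}\min(U_g/L,1))\le C$. Treating separately the event that some $U_g$ exceeds $L$, we find
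$$Q\Big(\sum_{g\text{ even}}U_g>P^{\delta/2}L\Big)\le Cn\tau^{r-1}L^{-r}+C\exp(-P^{\delta/2}).$$
The same holds for $g$ odd. Outside these $2H$ events, (3.4) gives $S_n\le CP^{\delta/2}L\le b$. By the choice of $H$, $P\tau^{r-1}L^{-r}$ is at most a negative power of $P$. ∎

### 3.3 Gluing the blocks

Let $\widetilde\pi$ be the law of the path built as in Algorithm 2, with no stopping rule, when each call to Algorithm 1 is replaced by an exact draw from the polymer law with the same starting site and horizon.

**Lemma 3.3.** *We have $\mathbb E_Q\|\pi_P-\widetilde\pi\|\to0$.*

*Proof.* If $J=0$, then $\widetilde\pi=\pi_P$. This is always the case when $p^*\le2$, so we suppose $p^*>2$. The potentials cancel in the ratio of the densities, which is
$$\frac{\pi_P(\gamma)}{\widetilde\pi(\gamma)}=\frac{W_{JL,P}(\gamma_{JL})}{W_P}\prod_{j<J}\frac{W_{jL,(j+2)L}(\gamma_{jL})}{W_{(j+1)L,(j+2)L}(\gamma_{(j+1)L})}.$$
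Let $a_n=\mathbb E(W_n\log W_n)$, which is nondecreasing in $n$. By (2.1), the relative entropy satisfies
$$\mathbb E_Q(\mathrm{KL}(\pi_P\,|\,\widetilde\pi))=a_{n_J}-a_P+J(a_{2L}-a_L)\le\frac PL(a_{2L}-a_L).$$
The martingale property and $\log x\le x-1$ give
$$a_{2L}-a_L=\mathbb E\Big(W_{2L}\log\frac{W_{2L}}{W_L}\Big)\le\mathbb E\Big(\frac{(W_{2L}-W_L)^2}{W_L}\Big)\le CL^{1-d/2},$$
where the last step uses Hölder's inequality and Lemma 3.1 (b), (c). As $\alpha\ge2/d$, we have $PL^{-d/2}\to0$. We conclude with Pinsker's inequality. ∎

*Proof of Theorem 1.2 (i).* Let $\varepsilon_j(\gamma)$ and $w_j(\gamma)$ be the quantities $\varepsilon$ and $w$ for the starting site $(jL,\gamma_{jL})$ and the horizon $n_j$. We have $\sum_jn_j\le2P$. The shift identity, Lemma 2.2 with $m=\lfloor P^\delta/4\rfloor$ and Lemma 3.2 give, for $P$ large,
$$\mathbb E_Q\Big(\sum_j\varepsilon_j\Big)\le\sum_j\big(Q(S_{n_j}>b)+2^{-m}\big)\le3P^{-\rho},\qquad\mathbb E_Q\Big(\sum_jw_j\Big)=B\sum_j(n_j+1)\le4BP.$$
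Let $\mathcal G$ be the set of paths such that $\sum_j\varepsilon_j\le P^{-\rho/2}$ and $\sum_jw_j\le BP^{1+\delta/2}$. Then $Q(\mathcal G^c)\to0$.

Fix the environment. We couple the algorithm, run without its stopping rule, with a path $\widetilde\gamma$ of law $\widetilde\pi$, block by block. Call block $j$ *active* if the two paths agree up to time $jL$ and if $\sum_{i\le j}\varepsilon_i$ and $\sum_{i\le j}w_i$ satisfy the bounds defining $\mathcal G$. This is known when the block starts. On active blocks we use a maximal coupling.

By Lemma 2.1, the probability of a disagreement on some active block is at most $P^{-\rho/2}$. The mean number of particles created on active blocks is at most $2BP^{1+\delta/2}$. If there is no such disagreement and $\widetilde\gamma\in\mathcal G$, then all blocks are active. So the output law $\nu$ of Algorithm 2 satisfies
$$\|\nu-\widetilde\pi\|\le\widetilde\pi(\mathcal G^c)+P^{-\rho/2}+2P^{-\delta/2}.$$
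It follows that $\mathbb E_Q\|\nu-\pi_P\|\le2\,\mathbb E_Q\|\pi_P-\widetilde\pi\|+Q(\mathcal G^c)+o(1)\to0$. Lemma 2.3 ends the proof. ∎

## 4 Lower bounds

We may suppose that a sampler never reads a site twice. Given its internal randomness and the values read so far, the unread potentials are independent and keep their law. We can also make it read the sites of its own output, which adds at most $P$ to its cost.

In Subsections 4.1 and 4.2, Hypothesis 1 holds. In each of them we find a set of pairs $(\xi,\gamma)$ whose $Q$-probability tends to $1$, and which the sampler reaches with a probability tending to $0$. By Lemma 2.3, the error then tends to $1$. Since $1+\alpha=\max(p^*/(p^*-1),\,1+2/d)$, Propositions 4.2 and 4.3 prove Theorem 1.2 (ii).

### 4.1 Rare favourable sites

The polymer goes through small favourable regions which are too rare to be found quickly. Such regions were used in [Jun25] and in [JL24a], Sections 4–6, to study the partition function. The next lemma is a variant of their construction.

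**Lemma 4.1.** *Let $r>p^*-1$. For $u$ large, there is an integer $1\le T\le C\log u$ such that $\mathbb E(W_T\mathbb 1_{W_T\ge u})\ge cu^{-r}$.*

*Proof.* We have $W_m^{1+r}\le(2m+1)^{dr}\sum_xZ_m(x)^{1+r}$. By (1.1), we can fix $m$ such that $\sum_x\mathbb E(Z_m(x)^{1+r})>1$. Let $e^{Y_i}$ be the total weight of the paths from $((i-1)m,\gamma_{(i-1)m})$ to $(im,\gamma_{im})$, so that $e^{Y_1}=Z_m(\gamma_m)$. Under $Q$, with a horizon as long as needed, the $Y_i$ are i.i.d. and bounded. Moreover,
$$\mathbb E_Q(e^{rY_1})=\sum_x\mathbb E(Z_m(x)^{1+r})>1,\qquad W_{jm}\ge e^{Y_1+\dots+Y_j}.$$
The Cramér rate function $I\ge0$ of $Y_1$ satisfies $\sup_s(rs-I(s))=\log\mathbb E_Q(e^{rY_1})>0$. So there are $s$ and $s_0$ with $0\le I(s_0)/r<s<s_0$. By Cramér's theorem, $Q(Y_1+\dots+Y_j>js)\ge e^{-rsj}$ for $j$ large. Take $j=\lceil(\log u)/s\rceil$ and $T=jm$. ∎

**Proposition 4.2.** *If the cost is at most $P^a$, with $1\le a<p^*/(p^*-1)$, then the error tends to $1$.*

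*Proof.* Choose $1<p<p^*$, $r>p^*-1$ and $\theta$ such that $a/p<\theta<1/r$. Let $u=P^\theta$ and take $T$ as in Lemma 4.1. Call $(k,x)$ a *trap* if $1\le k\le P-T$ and $W_{k,k+T}(x)\ge u$.

Under $Q$, the sites $(iT,\gamma_{iT})$, $1\le i\le P/T-1$, are traps independently, each with probability at least $cP^{-\theta r}$. So the path contains a trap with $Q$-probability tending to $1$.

Let the sampler read its output. For a site $z$, let $\Lambda_z$ be the space-time cube of centre $z$ and radius $T$. Let $F_z$ be the event that the sampler reads a site of $\Lambda_z$. This event is determined by the internal randomness and the environment outside $\Lambda_z$. So it is independent of the event that $z$ is a trap, whose probability is at most $Cu^{-p}$. A site belongs to at most $(2T+1)^{d+1}$ cubes. Hence the probability that the output contains a trap is at most
$$Cu^{-p}\sum_z\mathbb P(F_z)\le CP^{-\theta p}(2T+1)^{d+1}(P^a+P)\to0.\qquad∎$$

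### 4.2 Wide tubes

A sampler which keeps the good sites among those it has read leaves a deficit on the sites it rejects. There is no such deficit around the true polymer. We detect the difference by summing the potentials over a tube around the path.

**Proposition 4.3.** *If the cost is $o(P^{1+2/d})$, then the error tends to $1$.*

*Proof.* We can choose positive integers $R=o(P^{1/d})$ and $m=o(PR^2)$ such that the cost is $o(m)$. Let $K=\lfloor P/R^2\rfloor$, which tends to infinity. For a path $\gamma$, let $z_j=\lfloor\gamma_{jR^2}/R\rfloor$, coordinatewise. We define its tube by
$$\Gamma(\gamma)=\bigcup_{0\le j<K}\{(k,x):jR^2<k\le(j+1)R^2,\ |x-Rz_j|_\infty\le3R\}.$$
It has at most $P(6R+1)^d=o(P^2)$ sites. Call $\gamma$ *regular* if $\sum_{1\le j<K}|z_j-z_{j-1}|_1\le3dK$. The number of tubes of regular paths is at most $e^{3dK}(\sum_{i\in\mathbb Z}e^{-|i|})^{dK}\le e^{4dK}$. We consider
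$$\mathcal E=\Big\{\gamma\text{ is regular and }\sum_{(k,x)\in\Gamma(\gamma)}(G_k(x)-1)\ge\sigma^2P/4\Big\}.$$

Under $Q$, the path is a simple random walk. We have $|z_j-z_{j-1}|_1\le d+|\gamma_{jR^2}-\gamma_{(j-1)R^2}|_1/R$, and the last terms are i.i.d. with second moment at most $d$. So $\gamma$ is regular with probability tending to $1$. The numbers of times $k\in(jR^2,(j+1)R^2]$ such that $|\gamma_k-\gamma_{jR^2}|_2\le2R$ are i.i.d., at most $R^2$, and of mean at least $3R^2/4$. So, with probability tending to $1$, the path has at least $P/2$ sites in its tube. Given such a path, the sum in $\mathcal E$ has mean at least $\sigma^2P/2$ and variance $o(P^2)$. Hence $Q(\mathcal E)\to1$.

We turn to the sampler. It reads at most $m$ sites with probability tending to $1$. Fix a tube $\Gamma$. The sum of the $G_k(x)-1$ over those of the first $i$ sites read which lie in $\Gamma$ is a martingale in $i$, with increments bounded by $A$. We apply Azuma's inequality at $i=m$ and a union bound. The probability that this sum reaches $\sigma^2P/8$ for the tube of some regular path is at most
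$$\exp\Big(4dK-\frac{\sigma^4P^2}{128A^2m}\Big).$$
This tends to $0$ because $K=o(P^2/m)$.

Given the whole run, the sum over the unread sites in the tube of the output is centred, with variance $o(P^2)$. So it also reaches $\sigma^2P/8$ with a probability tending to $0$. The probability of $\mathcal E$ for the sampler therefore tends to $0$. ∎

### 4.3 Perfect samplers

We no longer suppose Hypothesis 1. A thin favourable cylinder attracts the polymer even from a distance of order $P$, so a perfect sampler has to inspect all such cylinders.

*Proof of Theorem 1.3.* Let $\lambda$ be the law of $G_1(0)$, which charges $(1,\infty)$. Let $\lambda'=(1-\eta)\lambda(\cdot\,|\,(1,\infty))+\eta\lambda$, with $\eta\in(0,1)$ so small that $\mu=\int\log g\,\lambda'(dg)>0$.

Fix $R$ such that, for all $n$, the walk stays in $[-R,R]^d$ during $n$ steps with probability at least $e^{-\mu n/4}$. This is possible because the top eigenvalue of the walk killed outside the cube tends to $1$ as $R\to\infty$, and its eigenfunction is maximal at the centre. Fix $v\in(0,1)$ with $v(\mu+\log(2dA))\le\mu/4$. For $z\in(2R+1)\mathbb Z^d$ with $|z|_1\le vP$, we set
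$$\Gamma_z=\{(k,x):vP<k\le P,\ |x-z|_\infty\le R\}.$$
These cylinders are disjoint, and there are at least $cP^d$ of them. Under $\mathbb P_z$, let the potentials be independent, with law $\lambda'$ in $\Gamma_z$ and $\lambda$ elsewhere.

Let $\mathcal C$ be the event that the walk follows a fixed shortest route to $z$ and then stays in $z+[-R,R]^d$ until time $P$. Let $q_k$ be the law of $X_k$ given $\mathcal C$. By Jensen's inequality,
$$\log W_P\ge-vP\log(2d)-\mu P/4+\sum_{k,x}q_k(x)\log G_k(x).$$
Under $\mathbb P_z$, the last sum has mean at least $\mu(1-v)P-vP\log A$. So the right-hand side has mean at least $\mu P/2$. As $\sum_{k,x}q_k(x)^2\le P$, Hoeffding's inequality gives $\mathbb P_z(W_P<e^{\mu P/4})\le e^{-cP}$. The contribution to $W_P$ of the paths with at most $s$ sites in $\Gamma_z$ has $\mathbb P_z$-mean at most $A^s$. Hence
$$\mathbb E_z\big(\pi_P(\gamma\text{ has at most }s\text{ sites in }\Gamma_z)\big)\le e^{-cP}+A^se^{-\mu P/4}.\tag{4.1}$$

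Take a perfect sampler and let it read its output. As $\mathbb P_z\ll\mathbb P$, its output still has conditional law $\pi_P$ under $\mathbb P_z$. Let $F_z$ be the event that it reads at most $s$ sites of $\Gamma_z$. Then $\mathbb P_z(F_z)$ is bounded by (4.1). The likelihood ratio of a run is the product of $d\lambda'/d\lambda\ge\eta$ over the sites read in $\Gamma_z$, so $\mathbb P_z(F_z)\ge\eta^s\mathbb P(F_z)$.

Taking $s=c'P$ with $c'$ small, we get $\mathbb P(F_z)\le1/2$ for all $z$ and $P$ large. Summing over the cylinders, the cost of the original sampler is at least $cP^d\cdot c'P/2-P$. ∎

## 5 Application to the Bernoulli polymer

We take a Bernoulli environment, as in [ACDR12]. For $d=1$, Theorem 1.3 shows that no perfect algorithm can improve on the order $P^2$ reported there.

Let now $d\ge3$. There is a critical value $\beta_c$ separating weak and strong disorder ([CY06]), and we suppose that it is finite. Hypothesis 1 then holds exactly when $\beta\le\beta_c$ ([JL24a]). Let $\beta_2<\beta_c$ be the threshold for $(W_n)$ to be bounded in $L^2$.

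**Corollary 5.1.** *The optimal exponent $1+\alpha$ equals $1+2/d$ for all $\beta$ small enough. On $[\beta_2,\beta_c]$ it is continuous and strictly increasing, from $2$ to $1+d/2$. It is smaller than $1+d/2$ for every $\beta<\beta_c$.*

*Proof.* For an integer $m$, $\mathbb E(W_n^m)$ is at most the mean of $\prod_{i<j}A^{2\ell_{ij}}$, where $\ell_{ij}$ counts the meetings of the $i$-th and $j$-th of $m$ independent walks. Each $\ell_{ij}$ is geometric, and we can take $A\to1$ as $\beta\to0$. By Hölder's inequality, $p^*\ge m$ for $\beta$ small. Taking $m\ge1+d/2$ gives the first claim.

For finitely supported environments, $p^*$ is continuous and strictly decreasing on $[\beta_2,\beta_c]$, from $2$ to $1+2/d$, and $p^*>1+2/d$ for $\beta<\beta_c$ ([Jun23], Theorem C and Corollaries 1.3–1.5). This gives the other claims. ∎

For $d=3$, the cost is thus $P^{5/3}$ at high temperature, $P^2$ at $\beta_2$ and $P^{5/2}$ at $\beta_c$, up to factors $P^{o(1)}$. Perfect simulation has a cost of order $P^4$ throughout.

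**Remark 5.2.** By Lemma 2.3, the transfer matrix restricted to $|x|\le\sqrt P\log P$ has a vanishing error under Hypothesis 1, and its cost is $P^{1+d/2+o(1)}$. Branching therefore beats it by a power of $P$ for every $\beta<\beta_c$, and no algorithm does so at $\beta_c$.

**Remark 5.3.** Under Hypothesis 1, $W_P$ can be estimated within a fixed relative error, with a fixed confidence, by computing $W_n$ for a fixed $n$. The exponent $1+\alpha$ thus measures the difficulty of producing the path, and not that of normalising the law. In strong disorder Lemma 2.3 fails, and we do not know the cost of approximate simulation.

## References

[ACDR12] C. Andrieu, N. Chopin, A. Doucet and S. Rubenthaler. Perfect simulation for the Feynman-Kac law on the path space. arXiv:1210.0376, 2012.

[ADH10] C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. Ser. B*, 72, 2010.

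[AV94] D. Aldous and U. Vazirani. "Go with the winners" algorithms. *Proc. 35th FOCS*, 1994.

[Bir04] M. Birkner. A condition for weak disorder for directed polymers in random environment. *Electron. Commun. Probab.*, 9, 2004.

[CH02] P. Carmona and Y. Hu. On the partition function of a directed polymer in a Gaussian random environment. *Probab. Theory Related Fields*, 124, 2002.

[CY06] F. Comets and N. Yoshida. Directed polymers in random environment are diffusive at weak disorder. *Ann. Probab.*, 34, 2006.

[DBS06] A. Doucet, M. Briers and S. Sénécal. Efficient block sampling strategies for sequential Monte Carlo methods. *J. Comput. Graph. Statist.*, 15, 2006.

[DDR20] G. Deligiannidis, A. Doucet and S. Rubenthaler. Ensemble rejection sampling. arXiv:2001.09188, 2020.

[GCR+26] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster and A. Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

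[HM22] F.-H. Ho and P. Maillard. Efficient approximation of branching random walk Gibbs measures. *Electron. J. Probab.*, 27, 2022.

[JL24a] S. Junk and H. Lacoin. Strong disorder and very strong disorder are equivalent for directed polymers. arXiv:2402.02562, 2024.

[JL24b] S. Junk and H. Lacoin. The tail distribution of the partition function for directed polymers in the weak disorder phase. arXiv:2405.04335, 2024.

[JL26] S. Junk and H. Lacoin. Local limit theorem for directed polymers in a random environment in the full weak disorder regime. arXiv:2611.02998, 2026.

[Jun23] S. Junk. Local limit theorem for directed polymers beyond the $L^2$-phase. arXiv:2307.05097, 2023.

[Jun25] S. Junk. Fluctuations of partition functions of directed polymers in weak disorder beyond the $L^2$-phase. *Ann. Probab.*, 53, 2025.

[LDL14] A. Lee, A. Doucet and K. Łatuszyński. Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770, 2014.

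[Sin95] Ya. G. Sinai. A remark concerning random walks with random potentials. *Fund. Math.*, 147, 1995.

[Tal95] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81, 1995.
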